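\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Bez}[Thm]{Notation}
\DeclareMathOperator{\E}{E}
\newcommand{\ve}{\varepsilon}
\newcommand{\id}{^{\rm id}}
\newcommand{\di}{^{\rm di}}

\title{A Short Derivation of the Higher Order Asymptotics\\
for the Risk of M-estimators on Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Rb} rests on two expansions for location M-estimators on shrinking gross
error neighborhoods: one for the maximal mean squared error (MSE), originally
obtained by computer algebra, and one for the maximal over-/undershooting
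probability. We prove both by hand. For the MSE, we freeze the scores of the
outliers and expand quantiles instead of distribution functions. This gives a
convex polynomial, from which the least favorable contaminations can be read off.
The second result needs only one Edgeworth expansion for i.i.d.\ summands and no
conditioning on the outliers. We confirm all coefficients of the MSE expansion,
correct some coefficients of the second one, and isolate a contribution of samples
near breakdown, which is negligible for the usual scores but not for all.
\end{abstract}

\section{Motivation/introduction}

The subject of this note is the main theorem in \citet[Thm.~2.1]{Rb}, whose proof
is given in the companion paper \citet{Ra}. For an M-estimator $S_n$ with bounded
monotone scores $\psi$, and thinned out contamination neighborhoods
$\tilde{\mathcal Q}_n$ of radius $r/\sqrt n$, it says that
\begin{equation}\label{typ}
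\sup_{Q_n\in\tilde{\mathcal Q}_n} n\E_{Q_n}S_n^2
=r^2\sup|\psi|^2+\E\psi^2+\tfrac r{\sqrt n}A_1+\tfrac1nA_2+o(\tfrac1n)
\end{equation}
with explicit $A_1,A_2$, and it describes contaminations attaining the supremum.
We also treat the counterpart proved in \citet[Thm.~3.1]{Rb}, for the
over-/undershooting risk of \citet{H68} and \citet{R80}.

The existing proof of \eqref{typ} conditions on the outliers, splits the domain of
integration into four regions, and integrates an Edgeworth expansion. Its Taylor
expansions are delegated to MAPLE. The proof of the counterpart imports part of
this work and adds lemmas to integrate out the number of outliers. Similar
computations underlie the results of \citet{Rc} on the median and of \citet{Br} on
total variation neighborhoods. We know of no other proof of either theorem.

\begin{Bez}\label{nota}
A term is \emph{negligible} if it is $O(n^{-1-\eta})$ for some $\eta>0$, uniformly
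in the other variables, and $\approx$ means equality up to such a term. Factors
$\log n$ do not affect negligibility. We write $\Phi,\varphi$ for the standard
normal c.d.f.\ and density, and $H_2=z^2-1$, $H_3=z^3-3z$, $H_5=z^5-10z^3+15z$.
\end{Bez}

Three observations shorten the proof of \eqref{typ}. First, replacing the scores
$\psi(X_i-t)$ of the outliers by their values at $t=0$ enlarges \emph{both} tails
of the estimator. So the outliers enter through a single number $\beta$. Second,
the quantiles of the resulting estimator solve a fixed point equation, and two
iterations give them to the required order. The MSE is then the second moment of a
polynomial in one normal variable. Third, this moment is convex in $\beta$, which
identifies the worst contamination without any case distinction.

For the over-/undershooting risk the argument is shorter still. The extreme score
sum has i.i.d.\ terms if the contamination indicator is kept inside each term, so
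it suffices to compute one mean and one variance.

The tools are classical. The passage from $S_n$ to score sums is from \citet{H64},
the use of stochastically extreme contaminations from \citet{H68}, and the quantile
expansion from \citet{CF}. From \citet{Ra} we retain the use of Edgeworth expansions
for score sums and, for the MSE, the conditioning on the outliers and the
truncation by exponential inequalities. We use no result of the papers by
Ruckdeschel.

\paragraph{Organization of the paper}
Sections~\ref{setup} and~\ref{other} state the two theorems and say where the
printed versions need amending. Section~\ref{conseq} recovers the second order
optimal clipping height, and Section~\ref{ramif} examines samples near breakdown.
Proofs are in Appendix~\ref{proofs}.

\section{Setup}\label{setup}

\subsection{One-dimensional location}

We use the model of \citet{Rb}, with true location $0$. The ideal law $F$ has a
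density $f$ with finite Fisher information and increasing $\Lambda_f=-\dot f/f$.
Thus $f$ is log-concave and all moments of $F$ are finite; in particular, the
polynomial tail condition (Pd) of that paper holds automatically. For fixed $r>0$
and $\ve=r/\sqrt n$, the neighborhood $\mathcal Q_n$ consists of the laws of
\[
X_i=(1-U_i)X_i\id+U_iX_i\di,\qquad i=1,\dots,n.
\]
Here the vectors $X\id,U,X\di$ are independent, the $X_i\id$ are i.i.d.\ $F$, the
$U_i$ are i.i.d.\ ${\rm Bin}(1,\ve)$, and the joint law of $X\di$ is arbitrary.
Let $K=\sum U_i$. We assume
\begin{itemize}
\item[(bmi)] $\psi$ is bounded and nondecreasing, $\E\psi=0$, and $\E\psi\Lambda_f=1$,
\end{itemize}
and put
\[
\check b=\inf\psi,\quad \hat b=\sup\psi,\quad b=\sup|\psi|,\quad
\bar b=\tfrac12(\hat b-\check b),\quad
\ve_0=\min(\hat b,-\check b)/(\hat b-\check b).
\]
The thinned out neighborhood $\tilde{\mathcal Q}_n$ arises by conditioning on
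$K<\ve_0n$. An M-estimator is any statistic $S_n$ lying between
$\sup\{t:\sum\psi(X_i-t)>0\}$ and $\inf\{t:\sum\psi(X_i-t)<0\}$. Hence
\begin{equation}\label{inv}
S_n>t\ \Rightarrow\ \sum\psi(X_i-t)\ge0,\qquad\quad
\sum\psi(X_i-t)>0\ \Rightarrow\ S_n\ge t,
\end{equation}
and likewise with all inequalities reversed.

\subsection{Higher order expansion}

Let $L(t)$, $V(t)$, $\rho(t)$, $\kappa(t)$ and $f_t$ be the mean, standard deviation,
skewness, excess kurtosis and characteristic function of $\psi(X_1\id-t)$. By (bmi),
$L'(0)=\int\psi\dot f=-1$ and $v_0:=V(0)\in(0,b]$. The remaining assumptions are:
\begin{itemize}
\item[(D)] For some $\nu\in(0,1]$, as $t\to0$,
\begin{align*}
L(t)&=-t+\tfrac12l_2t^2+\tfrac16l_3t^3+O(|t|^{3+\nu}),&
\rho(t)&=\rho_0+\rho_1t+O(|t|^{1+\nu}),\\
V(t)&=v_0(1+\tilde v_1t+\tfrac12\tilde v_2t^2)+O(|t|^{2+\nu}),&
\kappa(t)&=\kappa_0+O(|t|^\nu).
\end{align*}
\item[(C)] $\lim_{t_0\to0}\limsup_{s\to\infty}\sup_{|t|\le t_0}|f_t(s)|<1$.
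\end{itemize}
Fix $k_1>1$ and $k_2>2$, and set $K_1=\lceil k_1r\sqrt n\,\rceil$ and
$t_n=b\sqrt{k_2\log(n)/n}$. Choose $\check y_n,\hat y_n$ with
$\psi(\check y_n)\approx\check b$ and $\psi(\hat y_n)\approx\hat b$. A sequence of
contaminations is \emph{right-concentrated} if
\begin{equation}\label{conc}
\max_{|I|\le K_1}\Pr\big(X_i\di\le\hat y_n+t_n\text{ for some }i\in I\big)=o(1/n).
\end{equation}
It is \emph{left-concentrated} if this holds with $X_i\di>\check y_n-t_n$ instead.
Dirac contaminations placed far enough out are examples.

We abbreviate
\begin{align*}
d_0&=v_0^3\big((l_2+2\tilde v_1)\rho_0+\tfrac23\rho_1\big)
 +v_0^4\big(3\tilde v_2+\tfrac{15}4l_2^2+l_3+9\tilde v_1^2+12\tilde v_1l_2\big),
 & d_1&=v_0^2(4\tilde v_1+3l_2),\\
d_2&=v_0^2\big(3\tilde v_2+3\tilde v_1^2+\tfrac{15}2l_2^2+2l_3+12\tilde v_1l_2\big),
 & d_4&=\tfrac54l_2^2+\tfrac13l_3,
\end{align*}
and define $M_n(c)=r^2c^2+v_0^2+\frac r{\sqrt n}A_1(c)+\frac1nA_2(c)$, where
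\begin{align*}
A_1(c)&=v_0^2+d_1c+c^2+(2c^2+l_2c^3)r^2,\\
A_2(c)&=d_0+\big(v_0^2+2d_1c+(5+d_2)c^2+3l_2c^3\big)r^2+(3c^2+3l_2c^3+d_4c^4)r^4.
\end{align*}
At $c=\pm b$ these are the coefficients in \citet[Thm.~2.1]{Rb}. Finally, for
$0\le p<\ve_0$ let
\begin{equation}\label{Bdef}
B(p)=\inf\big\{y\ge0:\ (1-p)\psi(-y)+p\hat b<0<(1-p)\psi(y)+p\check b\big\}.
\end{equation}
This function is finite and nondecreasing. Samples near breakdown are accounted for by
\[
\Delta_n=n\E\big[B(K/n)^2;\ \ve_0n/2<K<\ve_0n\big].
\]

\begin{Thm}\label{main}
Assume {\rm(bmi), (D), (C)}, and let
$R_n=\sup_{Q_n\in\tilde{\mathcal Q}_n}n\E_{Q_n}S_n^2$.
\begin{itemize}
\item[\rm(a)] $R_n=\max\{M_n(\check b),M_n(\hat b)\}+o(1/n)+O(\Delta_n)$.
\item[\rm(b)] With the same remainder, $n\E_{Q_n}S_n^2$ equals $M_n(\check b)$ for
left-concentrated and $M_n(\hat b)$ for right-concentrated contaminations.
\item[\rm(c)] If $\hat b\ne-\check b$, the bound of larger modulus eventually gives
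the maximum in {\rm(a)}. If $\hat b=-\check b$, then up to $o(1/n)$ the maximum is
given by $\hat b$, by $\check b$, or by both, according as $\tilde v_1$ is larger
than, smaller than, or equal to
\[
\tau_n=-\frac{l_2}4\Big(\frac{b^2}{v_0^2}(r^2+3)(1+\ve-2\ve^2)
+3\Big(1-\frac{b^2}{v_0^2}\Big)\Big).
\]
\end{itemize}
\end{Thm}

\begin{Rem}
(a) The printed theorem has no term $O(\Delta_n)$. By Proposition~\ref{break}, this
term is smaller than any power of $1/n$ for the usual scores, in particular
whenever $\psi$ attains its bounds. The same proposition shows that the statement
without it is false in general.

(b) In the printed criterion for $\hat b=-\check b$, left and right are interchanged.
For $l_2=0<\tilde v_1$ this is visible from $A_1$ itself.

(c) The printed theorem imposes a second lower bound on $k_2$, which we do not need.
\end{Rem}

\section{Other loss functions}\label{other}

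Fix $a>0$. For a partition $2a=\alpha_1+\alpha_2$, the over-/undershooting risk on
the full neighborhood is
\[
R_n^\natural(\alpha_1,\alpha_2)=\sup_{Q_n\in\mathcal Q_n}
\max\big\{Q_n(\sqrt nS_n<-\alpha_1),\ Q_n(\sqrt nS_n>\alpha_2)\big\}.
\]
Here weaker assumptions suffice:
\begin{itemize}
\item[(D$'$)] $L(t)=-t+\frac12l_2t^2+o(t^2)$, $V(t)=v_0(1+\tilde v_1t)+o(t)$, and
$\rho(t)=\rho_0+o(1)$.
\item[(C$'$)] $\psi(X_1\id)$ is non-lattice, that is, $|f_0(s)|<1$ for $s\ne0$.
\end{itemize}
They are implied by the conditions of the same names in \citet[Rem.~3.3]{Ra}. Put
$s_1=(r\bar b-a)/v_0$, $\delta=\frac r2(\hat b+\check b)$, and
\begin{align}
\delta'&=\frac1{\sqrt n}\Big[r\delta+\frac{l_2}2(a^2+\delta^2)-as_1\tilde v_1v_0
-\frac{\bar b\delta s_1}{v_0}+\frac{v_0\rho_0}6(s_1^2-1)\Big],\label{dprime}\\
P_n&=\Phi(s_1)+\frac{\varphi(s_1)}{\sqrt n\,v_0}\Big[\frac{ra}2+l_2a\delta
-\delta s_1\tilde v_1v_0-\frac{r(\check b^2+\hat b^2)s_1}{4v_0}
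+\frac{r^2\bar b}2\Big].\label{Pn}
\end{align}

\begin{Thm}\label{over}
Assume {\rm(bmi), (D$'$), (C$'$)}. Let $\alpha_1'=a-\delta-\delta'$ and
$\alpha_2'=a+\delta+\delta'$, and let $Q_n^-,Q_n^+\in\mathcal Q_n$ be left- and
right-concentrated, respectively. Then each of
\[
\inf_{\alpha_1+\alpha_2=2a}R_n^\natural(\alpha_1,\alpha_2),\quad
R_n^\natural(\alpha_1',\alpha_2'),\quad
Q_n^-(\sqrt nS_n<-\alpha_1'),\quad Q_n^+(\sqrt nS_n>\alpha_2')
\]
equals $P_n+o(n^{-1/2})$. The same holds with weak inequalities in the events.
\end{Thm}

\begin{Rem}
In the symmetric case $l_2=\tilde v_1=\rho_0=\delta=0$, these are the formulas of
\citet[Thm.~3.1]{Rb}. In general the printed ones need correcting. The printed risk
has $2l_2a\delta-as_1\tilde v_1v_0$ where \eqref{Pn} has
$l_2a\delta-\delta s_1\tilde v_1v_0$, and the printed $\delta'$ differs from
\eqref{dprime}. Reflecting the real line gives an independent check. It changes the
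signs of $l_2,\tilde v_1,\rho_0,\delta$, so under this change the risk must be even
and $\delta'$ odd. Formulas \eqref{dprime} and \eqref{Pn} pass this test, whereas
the $\tilde v_1$-terms of the printed ones do not.
\end{Rem}

\section{Consequences: second order optimality}\label{conseq}

Let $F$ be symmetric and $l_2=\tilde v_1=0$, as is the case for odd $\psi$. Then
\[
r^2b^2+v_0^2+\ve A_1(\pm b)=(1+\ve)(v_0^2+r_n^2b^2),\qquad
r_n^2=r^2\Big(1+\frac{r^2+1}{r^2+r\sqrt n}\Big).
\]
So minimizing the second order risk is the first order problem at the larger radius
$r_n$. By \citet[Thm.~5.5.7]{R94}, the influence curve minimizing $v_0^2+r_n^2b^2$ is
proportional to $\Lambda_f\min\{1,c/|\Lambda_f|\}$, where
$\E(|\Lambda_f|-c)_+=r_n^2c$. This is the clipping equation of
\citet[Cor.~4.2]{Rb}. As $r_n>r$, its solution lies below the first order optimal
clipping height.

\section{Ramifications: samples near breakdown}\label{ramif}

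In place of (Pd), \citet{Ra} assumes condition (Vb): $V(t)=O(|t|^{-1-\eta})$ as
$|t|\to\infty$, for some $\eta>0$. The next proposition covers both versions. It is
not used in the proofs of the two theorems.

\begin{Prop}\label{break}
Assume {\rm(bmi), (D), (C)}.
\begin{itemize}
\item[\rm(a)] We have $\Delta_n=o(n^{-j})$ for all $j$ if $\psi$ attains $\check b$
and $\hat b$. The same is true if {\rm(Vb)} holds and $\ve_0$ is not a Liouville
number, for instance $\ve_0=1/2$. If one thins out at a fixed level
$\ve_1\in(0,\ve_0)$, then Theorem~\ref{main} holds without $\Delta_n$ for every $\psi$.
\item[\rm(b)] If $\psi$ is strictly increasing, then
$R_n\ge\min\{M_n(\check b),M_n(\hat b)\}+\Delta_n/4-o(1/n)$. For $F=\mathcal N(0,1)$
there are such $\psi$ for which $R_n$ is unbounded, even under {\rm(Vb)}.
\end{itemize}
\end{Prop}

\appendix
\section{Proofs}\label{proofs}

Throughout, the sample size is taken sufficiently large.

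\subsection{An Edgeworth bound}

We need the textbook Edgeworth expansion with uniform constants, and include the
usual argument \citep[Ch.~XVI]{Fe}.

\begin{Lem}\label{edge}
Let $Y_1,\dots,Y_m$ be i.i.d.\ with $|Y_i|\le b$, mean $\mu$, standard deviation
$\sigma\ge\sigma_0>0$, skewness $\rho$, excess kurtosis $\kappa$ and characteristic
function $g$. Put $h=m^{-1/2}$ and
\[
\mathcal E=\Phi-\varphi\cdot\big\{\tfrac h6\rho H_2
+h^2(\tfrac1{24}\kappa H_3+\tfrac1{72}\rho^2H_5)\big\}.
\]
There are $s_0,C>0$, depending only on $b$ and $\sigma_0$, such that for all $T\ge s_0$
\[
\sup_z\Big|\Pr\Big(\frac h\sigma\sum(Y_i-\mu)\le z\Big)-\mathcal E(z)\Big|
\le C\Big(h^3+\frac hT+T\sup_{s_0\le s\le T}|g(s)|^m\Big).
\]
By continuity of $\mathcal E$, the same holds with $<z$.
\end{Lem}

\begin{proof}
Let $\chi$ be the characteristic function of the standardized sum, and $\hat\chi$
the Fourier--Stieltjes transform of $\mathcal E$. By Esseen's smoothing inequality,
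the left side is at most $\int_{|s|\le\sigma T/h}|\chi-\hat\chi|\,ds/|s|+Ch/T$.
For a small $c=c(b,\sigma_0)>0$ and $|s|\le c/h$, we have $\chi(s)=e^{-s^2/2+A}$ with
\[
A=\tfrac h6\rho(is)^3+\tfrac{h^2}{24}\kappa(is)^4+O(h^3|s|^5),\qquad |A|\le s^2/4.
\]
Expanding $e^A$ to second order gives
$|\chi-\hat\chi|\le Ch^3(|s|^5+|s|^9)e^{-s^2/4}$ on this range. On the remaining
range, $\hat\chi$ contributes $O(h^3)$, and $|\chi(s)|=|g(hs/\sigma)|^m$ contributes
at most the last term of the bound, with $s_0=c/b$.
\end{proof}

Since translation is continuous in $L_1$, we also have
\begin{equation}\label{tv}
\sup_s|f_t(s)-f_0(s)|\le\int|f(x+t)-f(x)|\,dx\to0\qquad(t\to0).
\end{equation}

\subsection{Proof of Theorem~\ref{main}}

We first consider $m$ ideal observations, with the outliers replaced by a constant
$u$ from a fixed bounded interval. Put $h=m^{-1/2}$, $\lambda=\log m$, and
\begin{gather*}
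\Gamma(x)=u+h\sum_{i\le m}\psi(X_i\id-hx),\\
\Pi_m(\beta)=\beta^2+l_2\beta^3+d_4\beta^4
+\frac{v_0^2+d_1\beta+d_2\beta^2}m+\frac{d_0}{m^2}.
\end{gather*}
In the following lemma, Notation~\ref{nota} refers to $m$.

\begin{Lem}\label{quant}
There is a random variable $\zeta=\zeta_{m,u}$ such that:
\begin{itemize}
\item[\rm(i)] $\Pr(\Gamma(x)<e)\approx\Pr(\Gamma(x)\le e)\approx\Pr(\zeta\le x)$,
uniformly in $x\in\mathbb R$ and in $e$ bounded in modulus by a given negligible
sequence;
\item[\rm(ii)] for fixed $k>2$, $\E\min(\zeta^2,\ell^2)\approx m\Pi_m(hu)$ uniformly
in $\ell\ge b\sqrt{k\log m}$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Let $|z|\le\lambda$ and $x=O(\lambda)$. Condition (C) excludes a lattice law, so
$\sup_{s\ge s_0}|f_0(s)|<1$. By \eqref{tv}, Lemma~\ref{edge} with $T=m$ therefore
applies to $Y_i=\psi(X_i\id-hx)$ with error $O(h^3)$. The Cornish--Fisher polynomial
\[
W(z;\rho,\kappa)=z+\tfrac h6\rho H_2
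+h^2\big(\tfrac1{24}\kappa H_3-\tfrac1{36}\rho^2(2z^3-5z)\big)
\]
satisfies $\mathcal E(W)\approx\Phi(z)$. Indeed, in the Taylor expansion about $z$
the terms in $h\rho$ and $h^2\kappa$ cancel at once, and those in $h^2\rho^2$ cancel
because $H_5+4zH_2-zH_2^2=-2(2z^3-5z)$. Thus an approximate $\Phi(z)$-quantile of
$\Gamma(x)$ is
\begin{equation}\label{fix}
u+L(hx)/h+V(hx)\,W\big(z;\rho(hx),\kappa(hx)\big)\ \approx\ y-x+hp_1(x)+h^2p_2(x).
\end{equation}
Here we have inserted (D), and set $w=v_0W(z;\rho_0,\kappa_0)$, $y=u+w$, and
\[
p_1(x)=\tfrac12l_2x^2+\tilde v_1wx,\qquad
p_2(x)=\tfrac16l_3x^3+\tfrac12\tilde v_2wx^2+\tfrac16v_0\rho_1H_2(z)x.
\]
Iterating $x=y+hp_1(x)+h^2p_2(x)$ twice shows that \eqref{fix} is negligible at
\[
x=\xi(z):=y+hp_1(y)+h^2(p_1p_1'+p_2)(y).
\]
As $\mathcal E'$ is bounded, it follows that
\begin{equation}\label{q}
\Pr\big(\Gamma(\xi(z))<e\big)\approx\Pr\big(\Gamma(\xi(z))\le e\big)\approx\Phi(z),
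\qquad|z|\le\lambda.
\end{equation}
Now $\xi$ is a polynomial in $z,u,h$ which equals $u+v_0z$ at $h=0$. On
$[-\lambda,\lambda]$ it is therefore strictly increasing and equal to $u+v_0z+o(1)$.
Let $Z\sim\mathcal N(0,1)$, let $Z^*$ be $Z$ clipped at $\pm\lambda$, and put
$\zeta=\xi(Z^*)$. Then \eqref{q} gives (i) for $\xi(-\lambda)\le x\le\xi(\lambda)$.
It extends to all $x$ because $\Gamma$ is monotone and $\Phi(-\lambda)\approx0$.

(ii) Since $|\zeta|\le b|Z|+O(1)$, we have $\Pr(|\zeta|>\ell)\le m^{-k/2+o(1)}$.
Also $\zeta=O(\lambda)$. So both truncations are negligible, and it remains to compute
$\E\xi(Z)^2$. Modulo $h^3$,
\begin{align*}
\xi^2&=y^2+2h\,yp_1(y)+h^2\big(p_1^2+2yp_1p_1'+2yp_2\big)(y)\\
&=y^2+h(l_2y^3+2\tilde v_1wy^2)
+h^2\big(d_4y^4+(4l_2\tilde v_1+\tilde v_2)wy^3+3\tilde v_1^2w^2y^2
+\tfrac13v_0\rho_1H_2y^2\big).
\end{align*}
From the definition of $W$, we get $\E w=0$, $\E w^2=v_0^2+O(h^3)$ and
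$\E w^3=h\rho_0v_0^3+O(h^2)$. Hence $\E y^2=u^2+v_0^2+O(h^3)$ and, up to $O(h^2)$,
\[
\E y^3=u^3+3uv_0^2+h\rho_0v_0^3,\qquad \E wy^2=2uv_0^2+h\rho_0v_0^3.
\]
In the $h^2$-term we may take $w=v_0Z$, and then
\begin{align*}
\E y^4&=u^4+6u^2v_0^2+3v_0^4,&\E wy^3&=3u^2v_0^2+3v_0^4,\\
\E w^2y^2&=u^2v_0^2+3v_0^4,&\E H_2y^2&=2v_0^2.
\end{align*}
Adding up,
$\E\xi(Z)^2\approx u^2+v_0^2+h(l_2u^3+d_1u)+h^2(d_4u^4+d_2u^2+d_0)=m\Pi_m(hu)$.
\end{proof}

We turn to the theorem. Let $G=\{K\le K_1\}$. Chernoff's bound gives
$\Pr(G^c)\le\exp\{-(k_1\log k_1-k_1+1)r\sqrt n\}$. We may therefore ignore the
normalizing factor $\Pr(K<\ve_0n)$ and study $n\E[S_n^2;K<\ve_0n]$. Put
\[
m=n-K,\qquad \vartheta=K/m,\qquad N=\sqrt m\,S_n,
\]
and write $\Pr'$, $\E'$ for conditioning on $(U,X\di)$. On $G$ we have $m\sim n$ and
$\vartheta=O(n^{-1/2})$. The estimates in Steps 1--4 are uniform in the contamination.

\paragraph{Step 1: Freezing the outliers.}
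On $G$, let $u=h\sum U_i\psi(X_i\di)$, which is bounded, and form $\Gamma$ from the
$m$ ideal observations in the sample. By monotonicity, $h\sum\psi(X_i-hx)$ is at most
$\Gamma(x)$ for $x>0$, and at least $\Gamma(x)$ for $x<0$. So \eqref{inv} gives
\begin{equation}\label{freeze}
\Pr{}'(N>x)\le\Pr{}'(\Gamma(x)\ge0),\qquad
\Pr{}'(N<-x)\le\Pr{}'(\Gamma(-x)\le0)\qquad(x>0).
\end{equation}
Integrate against $2x\,dx$ over $(0,\lambda)$. By Lemma~\ref{quant}, with $\beta=hu$,
\begin{equation}\label{cond}
\tfrac nm\E'\min(N^2,\lambda^2)\le n\Pi_m(\beta)+o(1/n)\qquad\text{on }G.
\end{equation}

\paragraph{Step 2: Convexity.}
Define weights $\pi_0,\pi\in[0,1]$ by
\[
\frac1n\sum\E\psi(X_i\di)=\pi_0\hat b+(1-\pi_0)\check b,\qquad
\frac1K\sum U_i\psi(X_i\di)=\pi\hat b+(1-\pi)\check b,
\]
with $\pi=\pi_0$ if $K=0$. Since $X\di$ is independent of $U$ and $\E[U_i|K]=K/n$, we
have $\E[\pi|K]=\pi_0$. Moreover, $\beta=\pi\hat b\vartheta+(1-\pi)\check b\vartheta$,
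and on $G$ we have $\Pi_m''=2+o(1)>0$ throughout
$[\check b\vartheta,\hat b\vartheta]$. As $m$, $\vartheta$ and $G$ depend only on $K$,
\begin{equation}\label{convex}
\E[\Pi_m(\beta);G]\le\pi_0\E[\Pi_m(\hat b\vartheta);G]
+(1-\pi_0)\E[\Pi_m(\check b\vartheta);G].
\end{equation}

\paragraph{Step 3: Binomial moments.}
With $p=K/n$ we have $\vartheta=p/(1-p)$ and $n/m=1/(1-p)$. So on $G$, for fixed $c$,
\begin{align*}
n\Pi_m(c\vartheta)\approx{}&n\big[c^2(p^2+2p^3+3p^4)+l_2c^3(p^3+3p^4)+d_4c^4p^4\big]\\
&+v_0^2(1+p+p^2)+d_1c(p+2p^2)+d_2c^2p^2+d_0/n.
\end{align*}
The right side is $O(n)$ for all $p\in[0,1]$, so its integral over $G^c$ is
negligible. Inserting
\[
\E p=\ve,\quad n\E p^2=r^2+\ve-\ve^2,\quad
n\E p^3\approx r^2\ve+3\ve^2,\quad n\E p^4\approx r^2\ve^2,
\]
we obtain
\begin{equation}\label{avg}
n\E[\Pi_m(c\vartheta);G]\approx M_n(c).
\end{equation}

\paragraph{Step 4: Tails.}
It remains to bound the contribution of
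$D=\{K_1<K<\ve_0n\}\cup(G\cap\{|N|>\lambda\})$. On $G$ we have
$\E'\Gamma(\pm\lambda)=\mp\lambda+O(1)$. So \eqref{freeze} and the inequality of
\citet[Thm.~2]{Ho} give $\Pr'(|N|>\lambda)\le2e^{-\lambda^2/(3b^2)}$. Thus $\Pr(D)$ is
smaller than any power of $1/n$.

Let $X^*=\max_i|X_i\id|$, so that $\E(X^*)^4=O(n)$. Since
$\sum\psi(X_i-t)\le m\psi(X^*-t)+K\hat b$, with a corresponding lower bound,
\eqref{Bdef} yields $|S_n|\le X^*+B(K/n)$. By Cauchy--Schwarz,
\[
n\E[S_n^2;D]\le2n\sqrt{\E(X^*)^4\Pr(D)}+2nB(\ve_0/2)^2\Pr(D)+2\Delta_n\approx2\Delta_n.
\]
Together with \eqref{cond}--\eqref{avg}, this proves
\begin{equation}\label{upper}
n\E_{Q_n}S_n^2\le\pi_0M_n(\hat b)+(1-\pi_0)M_n(\check b)+o(1/n)+O(\Delta_n)
\qquad\text{on }\tilde{\mathcal Q}_n.
\end{equation}

\paragraph{Step 5: Attainment.}
Let the contamination be right-concentrated. Taking $|I|=1$ in \eqref{conc} gives
$\pi_0=1-o(1/n)$, so \eqref{upper} is the upper bound in (b).

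For the lower bound, let $G'$ be the part of $G$ on which all $K$ outliers exceed
$\hat y_n+t_n$. Then $\Pr(G\setminus G')=o(1/n)$. Take $u=hK\hat b$ and
$\ell=\sqrt m\,t_n$. On $G'$ and for $|x|\le\ell$, the scores $\psi(X_i-hx)$ of the
outliers lie in $[\psi(\hat y_n),\hat b]$. Hence $h\sum\psi(X_i-hx)\approx\Gamma(x)$.
The second implication in \eqref{inv} and Lemma~\ref{quant}(i) show that, up to a
negligible term, $\Pr'(|N|\ge x)\ge\Pr'(|\zeta|>x)$ for $0<x\le\ell$. Integrating
against $2x\,dx$ and using Lemma~\ref{quant}(ii) with $2<k<k_2$, we get
$n\E'S_n^2\ge n\Pi_m(\hat b\vartheta)-o(1/n)$ on $G'$. As $n\Pi_m(\hat b\vartheta)$ is
bounded on $G$, \eqref{avg} yields
\begin{equation}\label{lower}
n\E[S_n^2;G]\ge M_n(\hat b)-o(1/n).
\end{equation}
The left-concentrated case is the same with $\check b$. This proves (b), and with
\eqref{upper} also (a).

In (c), the leading term $r^2c^2$ decides if $\hat b\ne-\check b$. Otherwise
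\begin{align*}
M_n(b)-M_n(-b)&=2\ve b\big[d_1(1+2\ve)+l_2b^2\big(r^2+3\ve(1+r^2)\big)\big]\\
&=8\ve bv_0^2(1+2\ve)(\tilde v_1-\tau_n)+O(\ve^4).\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Theorem~\ref{over}}

Now let $h=n^{-1/2}$. For bounded $x$ and $c\in[\check b,\hat b]$, consider the
i.i.d.\ variables
\[
Y_i(x,c)=(1-U_i)\psi(X_i\id-hx)+U_ic.
\]
Uniformly in $x$ and $c$, their skewness tends to $\rho_0$, and by (D$'$) their mean
and variance are
\begin{align*}
\mu&=(1-rh)L(hx)+rhc=h(rc-x)+h^2(rx+\tfrac12l_2x^2)+o(h^2),\\
\sigma^2&=(1-rh)\big[V(hx)^2+rh(c-L(hx))^2\big]
=v_0^2+h\big(2v_0^2\tilde v_1x+rc^2-rv_0^2\big)+o(h).
\end{align*}
By \eqref{tv}, their characteristic function tends uniformly to $f_0$. Under (C$'$),
the bound in Lemma~\ref{edge} is thus $Ch/T+o(h)$ for every fixed $T$, so the error is
$o(h)$. Consequently $\Pr(\sum Y_i>0)$ and $\Pr(\sum Y_i\ge0)$ both equal
$1-\mathcal E(-\sqrt n\mu/\sigma)+o(h)=J(x,c)+o(h)$, where, with $s=(rc-x)/v_0$,
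\begin{align*}
J(x,c)&=\Phi(s)+h\varphi(s)\,j(x,c)/v_0,\\
j(x,c)&=\frac r2(x+rc)+\frac{l_2}2x^2-sv_0\tilde v_1x-\frac{rc^2s}{2v_0}
+\frac{v_0\rho_0}6(s^2-1).
\end{align*}

For every contamination, $\psi(X_i-hx)\le Y_i(x,\hat b)$. Under $Q_n^+$, with
probability $1-o(1/n)$, also $\psi(X_i-hx)\ge Y_i(x,\psi(\hat y_n))$ for all $i$.
The function $J$ is Lipschitz on bounded sets, uniformly in $n$. So we may replace
$\psi(\hat y_n)$ by $\hat b$, and pass between strict and weak inequalities by
shifting $x$ by $1/n$. By \eqref{inv} and its mirror image, up to $o(h)$,
\begin{align*}
\sup\nolimits_{\mathcal Q_n}Q_n(\sqrt nS_n>x)&=Q_n^+(\sqrt nS_n>x)=J(x,\hat b),\\
\sup\nolimits_{\mathcal Q_n}Q_n(\sqrt nS_n<x)&=Q_n^-(\sqrt nS_n<x)=1-J(x,\check b).
\end{align*}

At $(x,c)=(a+\delta,\hat b)$ we have $s=s_1$, and at $(\delta-a,\check b)$ we have
$s=-s_1$. Let $j_+$ and $j_-$ be the values of $j$ at these two points. Since
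$\delta'=O(h)$, up to $o(h)$,
\[
J(\alpha_2',\hat b)=\Phi(s_1)+\frac{\varphi(s_1)}{v_0}(hj_+-\delta'),\qquad
1-J(-\alpha_1',\check b)=\Phi(s_1)+\frac{\varphi(s_1)}{v_0}(\delta'-hj_-).
\]
The brackets in \eqref{dprime} and \eqref{Pn} are $\frac12(j_++j_-)$ and
$\frac12(j_+-j_-)$, respectively. So both right sides equal $P_n$. Any other partition
has $\alpha_1\le\alpha_1'$ or $\alpha_2\le\alpha_2'$, and hence risk at least
$P_n-o(h)$.\qed

\subsection{Proof of Proposition~\ref{break}}

(a) We have $\Pr(K>\ve_0n/2)\le2^n\ve^{\ve_0n/2}$. So it suffices that
$B(k/n)\le C^n$ for all integers $k<\ve_0n$. If $\psi$ attains its bounds, $B$ is
bounded. If one thins out at $\ve_1$, Step~4 only involves $B(K/n)\le B(\ve_1)$.

Assume (Vb), and let $q_1<q_3$ be the quartiles of $F$. Writing the variance as half
the mean squared difference of two independent copies gives
$\psi(q_3-t)-\psi(q_1-t)\le4V(t)$. Summing over $t$ in steps of $q_3-q_1$ shows that
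$\psi(\pm y)$ is within $O(y^{-\eta})$ of its limit. Hence
$B(p)=O((\ve_0-p)^{-1/\eta})$. If $\ve_0$ is not Liouville, $(\ve_0-k/n)^{-1}$ is
polynomially bounded in $n$, and the claim follows.

(b) Write $B=\max(B_+,B_-)$, where $B_+$ is defined by the first and $B_-$ by the
second inequality in \eqref{Bdef}. One of the two, say $B_+$, accounts for at least
half of $\Delta_n$. Put all outliers at one point and let it tend to $+\infty$, with
$n$ fixed. As $\psi$ is strictly increasing, $\liminf S_n\ge B_+(K/n)-X^*$ whenever
$B_+(K/n)>0$. In any case, $\liminf S_n^2\ge\frac12B_+(K/n)^2-(X^*)^2$. By Fatou's
lemma, the samples with $\ve_0n/2<K<\ve_0n$ contribute at least $\Delta_n/4-o(1/n)$
in the limit. Adding \eqref{lower} proves the inequality.

Let $F=\mathcal N(0,1)$. Any smooth $\psi$ with (bmi) and $\psi'>0$ satisfies (D),
because Gaussian convolutions are smooth. It satisfies (C) by the Riemann--Lebesgue
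lemma and \eqref{tv}. Note also that $\Pr(K=k)\ge\ve^n$ for $0\le k\le n$. Take
$\psi$ odd, with $b-\psi(y)$ proportional to $(\log y)^{-1/2}$ for large $y$. For
$n=2k+1$ we have $b-\psi(B(k/n))=b/(k+1)$. So $\log B(k/n)$ is of order $n^2$, and
$\Delta_n\to\infty$ along odd $n$.

For an example with (Vb), take for $\psi$ the centered and normalized version of
$\arctan(\,\cdot-x_0)$. As $x_0$ varies, $\ve_0$ takes every value in $(0,1/2]$.
Choose it so that $0<\ve_0-k/n<e^{-n^2}$ for infinitely many pairs $(k,n)$. Since
$B(p)$ is of order $(\ve_0-p)^{-1}$ as $p\uparrow\ve_0$, the sequence $\Delta_n$ is
again unbounded.\qed

\end{document}
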